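\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,bm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}(p,V)}
\newcommand{\Gr}{\mathrm{Gr}(p,V)}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\phibf}{{\bm\phi}}
\newcommand{\psibf}{{\bm\psi}}
\newcommand{\vbf}{{\bm v}}
\newcommand{\wbf}{{\bm w}}
\newcommand{\cbf}{{\bm c}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dy}{\,\mathrm{d}y}
\newcommand{\Drm}{\mathrm{D}}
\newcommand{\out}[2]{\llbracket #1,#2\rrbracket_H}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

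\begin{document}

\title[The gap criterion for Hessians of Kohn--Sham type]{A multiplier-free proof of the spectral gap criterion for Riemannian Hessians of Kohn--Sham type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns a theorem of Altmann, Peterseim, and Stykel on smooth energies of Kohn--Sham type on the infinite-dimensional Grassmann manifold. It states that the Riemannian Hessian is positive at a ground state if the coercive mean-field operator has an eigenbasis, the state fills its lowest levels up to a spectral gap, and the linearized interaction is nonnegative. We prove this without computing the Hessian. Projections, Lagrange multipliers, and curvature terms are replaced by one application of Bessel's inequality, as in Fan's classical trace argument. Under the same hypotheses, the proof gives coercivity in the energy norm with a sharp constant, and it does not use minimality of the state.
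\end{abstract}

\maketitle

\section{Introduction}

In the Kohn--Sham and Gross--Pitaevskii models, one minimizes an energy over $p$-tuples of $L^2$-orthonormal functions. The energy depends only on the span of these functions and hence lives on a Grassmann manifold. Newton's method on this manifold calls for a nondegenerate Riemannian Hessian. Altmann, Peterseim, and Stykel \cite[Th.~4.3]{APS24} showed that the Hessian is positive at a ground state which fills the $p$ lowest levels of an eigenbasis of its mean-field operator, provided that $\lambda_p<\lambda_{p+1}$ and that the linearized interaction is nonnegative. Our aim is a simpler proof of this theorem.

The earlier proofs known to us first determine the Hessian exactly and then estimate it. In \cite{APS24}, which extends the matrix result \cite[Th.~5.1]{ZBJ15}, the tangent projection is differentiated, three projected terms are evaluated, and a matrix of Lagrange multipliers is diagonalized. Canc\`es, Kemlin, and Levitt \cite[Sect.~2.2]{CKL21} work in finite dimensions and differentiate the constraint on the density matrix twice. The most direct of these routes uses the second derivative of the Lagrangian; see \cite{SRNB09} for linear problems and \cite{LZ26} for a discrete Kohn--Sham model.

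Here, we estimate the energy before differentiating. Freezing the density leaves a quadratic form, whose increment on the manifold is a sum of nonnegative terms by Bessel's inequality. The nonlinear remainder is stationary in the ambient linear space, so the ordinary Taylor formula applies to it. Adding the two parts proves the theorem.

Neither ingredient is new. The estimate for the quadratic form is Fan's argument for his trace principle \cite{Fan49}, with the remainder kept. Versions involving the gap appear in the analysis of self-consistent field iterations \cite{CL00}, as the curvature lemma \cite[Lem.~4.2]{VL13}, and as quadratic growth of the block Rayleigh quotient \cite{AV22}. The splitting of the energy is familiar from error analysis; see, e.g., \cite{CCM10}. Our contribution is the observation that, together, they make the computation of the Hessian unnecessary.

Sections~\ref{sect:energy} and~\ref{sect:manifold} introduce the energy and the Hessian. The theorem is proved in Section~\ref{sect:proof}. Section~\ref{sect:examples}, which is not needed for the proof, discusses convex interactions and shows that the condition on the lowest levels cannot be omitted.

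\smallskip
\textbf{Notation}
We write $(\cdot,\cdot)$ for the inner product of the real space $L^2(\Omega)$. For $\vbf,\wbf\in H=[L^2(\Omega)]^p$, we set $\vbf\cdot\wbf=\sum_j v_jw_j$ and $(\vbf,\wbf)_H=\sum_j(v_j,w_j)$. The $p\times p$ matrix with entries $(v_i,w_j)$ is denoted by $\out{\vbf}{\wbf}$. Numbered references to \cite{APS24} follow its arXiv version.

\section{The Energy Functional and its Quadratic Part}\label{sect:energy}

Let $\Omega\subseteq\R^d$, $d\le3$, let $\tilde V\subseteq H^1(\Omega)$ be a Hilbert space that is continuously and densely embedded in $L^2(\Omega)$, and put $V=\tilde V^p$.

\subsection{Energy and standing assumptions}\label{sect:standing}

With the density $\rho(\vbf)=\vbf\cdot\vbf$, a potential $\vartheta$, and a nonlinearity $\varGamma$, the energy reads
\[
\calE(\vbf)=\frac12\sum_{j=1}^p\int_\Omega\|\nabla v_j\|^2\dx+\int_\Omega\vartheta\,\rho(\vbf)\dx+\frac12\int_\Omega\varGamma(\rho(\vbf))\dx .
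\]
Let $\gamma(\rho)$ be the function representing the derivative of $\rho\mapsto\int_\Omega\varGamma(\rho)\dx$, and let $\gamma'(\rho)[\sigma]$ be its derivative in the direction $\sigma$. For a local nonlinearity, these are $\varGamma'(\rho)$ and $\varGamma''(\rho)\sigma$. The nonlocal Hartree term of the Kohn--Sham model is also admitted. It contributes the linear expression $2\int_\Omega\rho(y)\|x-y\|^{-1}\dy$ to $\gamma(\rho)$.

We fix $\phibf_*\in V$, write $\rho_*=\rho(\phibf_*)$, and define the symmetric bilinear forms
\begin{align*}
\tilde a_*(v,w)&=\int_\Omega(\nabla v)^T\nabla w+\big(2\vartheta+\gamma(\rho_*)\big)vw\dx,
\qquad a_*(\vbf,\wbf)=\sum_{j=1}^p\tilde a_*(v_j,w_j),\\
\langle\calB_*\vbf,\wbf\rangle&=2\int_\Omega\gamma'(\rho_*)[\phibf_*\cdot\vbf]\;(\phibf_*\cdot\wbf)\dx .
\end{align*}
They are called $\tilde a_{\phibf_*}$, $a_{\phibf_*}$, and $\calB_{\phibf_*}$ in \cite{APS24}. From the setting of that paper, we retain the following standing assumptions. The energy is twice Fr\'echet differentiable in $V$ near $\phibf_*$, its derivatives may be taken under the integral sign, and $\tilde a_*$ is bounded and coercive on $\tilde V$.

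\subsection{Freezing the density}

The remainder $\calN(\vbf)=\calE(\vbf)-\frac12a_*(\vbf,\vbf)$ satisfies
\[
\Drm\calN(\vbf)[\wbf]=\int_\Omega\big(\gamma(\rho(\vbf))-\gamma(\rho_*)\big)\,\vbf\cdot\wbf\dx .
\]
The bracket vanishes at $\vbf=\phibf_*$. Hence $\Drm\calN(\phibf_*)=0$ and, by the product rule, $\Drm^2\calN(\phibf_*)=\calB_*$. With $\wbf=\vbf-\phibf_*$, Taylor's formula for $\calN$ thus becomes
\begin{equation}\label{eq:split}
2\big(\calE(\vbf)-\calE(\phibf_*)\big)
=a_*(\vbf,\vbf)-a_*(\phibf_*,\phibf_*)+\langle\calB_*\wbf,\wbf\rangle+o\big(\|\wbf\|_V^2\big).
\end{equation}

\section{The Hessian on the Grassmann Manifold}\label{sect:manifold}

The Stiefel manifold $\St$ consists of all $\vbf\in V$ with $\out{\vbf}{\vbf}=I_p$. Identifying tuples with the same span gives the Grassmann manifold $\Gr$, on which the energy induces the function $\calF([\vbf])=\calE(\vbf)$. From now on, let $\phibf_*\in\St$. As usual, tangent vectors at $[\phibf_*]$ are identified with their lifts in the horizontal space
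\[
\calH_*=\big\{\psibf\in V\;:\;\out{\phibf_*}{\psibf}=0\big\},
\]
and the metric $g^{\rm Gr}$ is given by $(\cdot,\cdot)_H$. Every $\psibf\in\calH_*$ is the initial velocity of a smooth curve in $\St$ through $\phibf_*$, for instance of
\begin{equation}\label{eq:curve}
\cbf(t)=(\phibf_*+t\psibf)\big(I_p+t^2\out{\psibf}{\psibf}\big)^{-1/2}=\phibf_*+t\psibf+o(t)\quad\text{in }V.
\end{equation}

The Riemannian Hessian is the covariant derivative of the gradient. Along a smooth curve $z$ in $\Gr$, the product rule gives
\[
(\calF\circ z)''=g^{\rm Gr}\big(\Hess\calF(z)[z'],z'\big)+\Drm\calF(z)[\nabla_{z'}z'] .
\]
The last term vanishes at a critical point. So if $[\phibf_*]$ is critical, then
\begin{equation}\label{eq:hess}
g^{\rm Gr}\big(\Hess\calF([\phibf_*])[\psibf],\psibf\big)=(\calE\circ\cbf)''(0)
\end{equation}
for every smooth curve $\cbf$ in $\St$ such that $\cbf(0)=\phibf_*$ and $[\cbf]$ has initial velocity~$\psibf$. Since the metric is weaker than the norm of $V$, the Hessian is understood as a bilinear form on $\calH_*$. Remark~\ref{rem:lagrange} confirms that this is the form estimated in \cite{APS24}.

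\section{Positivity of the Hessian}\label{sect:proof}

Consider the linear eigenvalue problem
\begin{equation}\label{eq:evp}
\tilde a_*(e,v)=\lambda\,(e,v)\qquad\text{for all }v\in\tilde V .
\end{equation}
Its eigenvalues are positive by coercivity.

\begin{assumption}[Lowest levels and spectral gap]\label{ass:gap}
Problem \eqref{eq:evp} has an $L^2$-orthonormal basis of eigenfunctions $e_1,e_2,\ldots\in\tilde V$ with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and $\lambda_p<\lambda_{p+1}$. The components of $\phibf_*$ span the same space as $e_1,\dots,e_p$.
\end{assumption}

This is \cite[Ass.~4.2]{APS24}, where the first $p$ basis functions are the components of $\phibf_*$ themselves. The following statement therefore contains \cite[Th.~4.3]{APS24}.

\begin{theorem}[Gap criterion]\label{th:main}
Let $\phibf_*\in\St$ satisfy the standing assumptions of Section~\ref{sect:standing} and Assumption~\ref{ass:gap}. Then $[\phibf_*]$ is a critical point of $\calF$, and all $\psibf\in\calH_*$ satisfy
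\begin{equation}\label{eq:main}
g^{\rm Gr}\big(\Hess\calF([\phibf_*])[\psibf],\psibf\big)
\ge\Big(1-\frac{\lambda_p}{\lambda_{p+1}}\Big)\,a_*(\psibf,\psibf)+\langle\calB_*\psibf,\psibf\rangle .
\end{equation}
In particular, if $\langle\calB_*\psibf,\psibf\rangle\ge0$ for all $\psibf\in\calH_*$, then the Hessian is positive, and even coercive in the norm of $V$.
\end{theorem}

\begin{proof}
For $\vbf\in V$, define the occupation numbers $n_l(\vbf)=\sum_{j=1}^p(v_j,e_l)^2$. By \eqref{eq:evp}, the functions $\lambda_l^{-1/2}e_l$ are orthonormal in the Hilbert space $(\tilde V,\tilde a_*)$, and only zero is orthogonal to all of them. Parseval's identity in $L^2(\Omega)$ and in this space yields
\begin{equation}\label{eq:parseval}
\|\vbf\|_H^2=\sum_l n_l(\vbf),\qquad a_*(\vbf,\vbf)=\sum_l\lambda_l\,n_l(\vbf).
\end{equation}
For $\vbf\in\St$, we have $\|\vbf\|_H^2=p=\|\phibf_*\|_H^2$ and therefore
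\begin{equation}\label{eq:fan}
a_*(\vbf,\vbf)-a_*(\phibf_*,\phibf_*)=\sum_l(\lambda_l-\lambda_p)\big(n_l(\vbf)-n_l(\phibf_*)\big).
\end{equation}
For $l\le p$, both factors are nonpositive, because Bessel's inequality for $v_1,\dots,v_p$ gives $n_l(\vbf)\le1=n_l(\phibf_*)$. For $l>p$, the second factor equals $n_l(\vbf-\phibf_*)$, because $e_l$ is orthogonal to the components of $\phibf_*$. Hence the sum in \eqref{eq:fan} is at least $q(\vbf-\phibf_*)$, where
\[
q(\wbf)=\sum_{l>p}(\lambda_l-\lambda_p)\,n_l(\wbf).
\]
This quadratic form is continuous on $V$, since $0\le q(\wbf)\le a_*(\wbf,\wbf)$.

Now let $\psibf\in\calH_*$. Inserting the curve \eqref{eq:curve} into \eqref{eq:split}, we obtain
\[
2\big(\calE(\cbf(t))-\calE(\phibf_*)\big)\ge t^2\big(q(\psibf)+\langle\calB_*\psibf,\psibf\rangle\big)+o(t^2).
\]
As $t$ may have either sign, it follows that
\[
(\calE\circ\cbf)'(0)=0,\qquad(\calE\circ\cbf)''(0)\ge q(\psibf)+\langle\calB_*\psibf,\psibf\rangle .
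\]
Since $\psibf$ was arbitrary, $[\phibf_*]$ is critical and \eqref{eq:hess} applies. Finally, $n_l(\psibf)=0$ for $l\le p$, while $\lambda_l-\lambda_p\ge(1-\lambda_p/\lambda_{p+1})\lambda_l$ for $l>p$. By \eqref{eq:parseval}, this gives $q(\psibf)\ge(1-\lambda_p/\lambda_{p+1})\,a_*(\psibf,\psibf)$ and hence \eqref{eq:main}.
\end{proof}

\begin{remark}[Sharpness]
Let $\varGamma=0$ and $\cbf(t)=(e_1,\dots,e_{p-1},e_p\cos t+e_{p+1}\sin t)$. The energy increases by $\frac12(\lambda_{p+1}-\lambda_p)\sin^2t$ along this curve. For $\phibf_*=\cbf(0)$ and $\psibf=\cbf'(0)$, both sides of \eqref{eq:main} thus equal $\lambda_{p+1}-\lambda_p$.
\end{remark}

\begin{remark}[Connection to the Lagrangian approach]\label{rem:lagrange}
For comparison, we recall the computation that has been avoided. One writes $\Drm\calE(\phibf_*)[\wbf]=(\phibf_*\Lambda_*,\wbf)_H$ with the symmetric multiplier $\Lambda_*=[\tilde a_*(\phi_{*,i},\phi_{*,j})]_{i,j}$. Differentiating the constraint twice along \eqref{eq:curve} shows that $\out{\phibf_*}{\cbf''(0)}$ has the symmetric part $-\out{\psibf}{\psibf}$. The chain rule then leads to
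\[
(\calE\circ\cbf)''(0)=a_*(\psibf,\psibf)+\langle\calB_*\psibf,\psibf\rangle-(\psibf\Lambda_*,\psibf)_H ,
\]
which is the expression \cite[(3.15)]{APS24} tested with $\psibf$. To conclude from here, one diagonalizes $\Lambda_*$ and applies \eqref{eq:parseval}.

This route can also be written briefly, so the gain over it lies in the ingredients rather than in the length. Both arguments need $\calB_*$, \eqref{eq:hess}, and \eqref{eq:parseval}. The multiplier equation, the acceleration $\cbf''(0)$, and the diagonalization are all replaced above by the inequality $n_l(\vbf)\le1$.
\end{remark}

\section{Examples}\label{sect:examples}

\subsection{Convex interactions}

For the Gross--Pitaevskii nonlinearity $\varGamma(\rho)=\frac12\kappa\rho^2$ with $\kappa\ge0$, and for the Hartree term alone with $d=3$, the remainder is explicit. With $\sigma=\rho(\vbf)-\rho_*$, the difference $\calN(\vbf)-\calN(\phibf_*)$ equals
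\[
\frac\kappa4\int_\Omega\sigma^2\dx
\qquad\text{and}\qquad
\frac12\int_\Omega\int_\Omega\frac{\sigma(x)\sigma(y)}{\|x-y\|}\dy\dx,
\]
respectively. Both quantities are nonnegative, and hence so is $\calB_*=\Drm^2\calN(\phibf_*)$. Under the hypotheses of Theorem~\ref{th:main}, the Hessian is therefore coercive. Moreover, the lower bound for \eqref{eq:fan} gives
\[
\calE(\vbf)-\calE(\phibf_*)\ge\frac12\sum_{l>p}(\lambda_l-\lambda_p)\,n_l(\vbf)\qquad\text{for all }\vbf\in\St .
\]
The right-hand side vanishes only for $[\vbf]=[\phibf_*]$, which is thus the unique global minimizer. Such uniqueness results are well known; see \cite[Sect.~2]{CM14} for the Hartree case.

With an exchange-correlation term, $\calB_*$ need not be nonnegative. Its sign then remains a hypothesis, as it is in \cite{APS24}.

\subsection{A ground state with a degenerate Hessian}

The last sentence of Assumption~\ref{ass:gap} enters \cite{APS24} through the numbering of the eigenfunctions. We show that it must be read as a hypothesis there, too: global minimality, the gap, and $\calB_*\ge0$ do not imply positivity.

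Take periodic $H^1$-functions on $\Omega=(0,2\pi)$, $p=2$, $\vartheta=\frac12$, and $\varGamma(\rho)=\frac12\kappa\rho^2$ with $\kappa>0$. Since $\tilde V$ embeds compactly into the continuous functions, there is a global minimizer $\phibf^\kappa$. At $\phibf_*=\phibf^\kappa$, the standing assumptions hold, \eqref{eq:evp} has an eigenbasis, and $\calB_*\ge0$.

Along a sequence $\kappa\to0$, the states $\phibf^\kappa$ converge weakly in $V$ and uniformly to a minimizer $\phibf^0$ of the problem with $\kappa=0$. The eigenvalues of that problem are $1,2,2,5,5,\ldots$. Identity \eqref{eq:fan}, whose terms are nonnegative even without a gap, forces $n_1(\phibf^0)=1$ and $n_l(\phibf^0)=0$ for $l\ge4$. After a common translation, the span of $\phibf^0$ is therefore that of $1$ and $\cos x$, so that
\[
\rho(\phibf^0)=\frac1{2\pi}+\frac{\cos^2x}{\pi}.
\]
In the orthonormal pair $\pi^{-1/2}\sin x$, $\pi^{-1/2}\cos x$, multiplication by this density has the diagonal matrix with entries $\frac3{4\pi}$ and $\frac5{4\pi}$. Since $\kappa\rho(\phibf^\kappa)=\kappa\rho(\phibf^0)+o(\kappa)$ uniformly, first-order eigenvalue perturbation yields $\lambda_3-\lambda_2=\frac{\kappa}{2\pi}+o(\kappa)$. The gap is thus open for all small $\kappa$ in the sequence.

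On the other hand, $\phibf^\kappa$ is smooth by its Euler--Lagrange equation, and the energy is constant along the curve $\cbf(t)=\phibf^\kappa(\cdot+t)$. The initial velocity $\psibf$ of $[\cbf]$ vanishes only if $\partial_x\phibf^\kappa=\phibf^\kappa\varTheta$ for a skew-symmetric $2\times2$ matrix $\varTheta$. The case $\varTheta=0$ would give two orthonormal constants. Otherwise, $\varTheta$ is invertible and integration gives $\int_\Omega\phibf^\kappa\dx=0$. This fails for small $\kappa$, because $\int_\Omega\phibf^0\dx\ne0$. Hence $\psibf\ne0$, while the Hessian form \eqref{eq:hess} vanishes at $\psibf$.

\section{Conclusion}

The positivity theorem of \cite{APS24} follows from Bessel's inequality for the energy with frozen density and Taylor's formula for the remainder. For a state that fills the lowest levels up to a gap and has a nonnegative linearized interaction, this gives the coercivity constant $1-\lambda_p/\lambda_{p+1}$ in the energy norm. An explicit formula for the Hessian is still needed to carry out Newton's method, but not to prove positivity.

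\end{document}
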